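# Incomplete Bipartite Correlation Clustering – Approximation Schemes and Strongly Sublinear Mim-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In *incomplete Bipartite Correlation Clustering* (BCC), only some user–item pairs carry a '+' or '−' label, and the goal is a clustering that maximizes the agreements with those labels. The problem has an approximation scheme when all pairs are observed and is APX-hard in general. We ask which hereditary classes of observation patterns admit a scheme, and we answer this in two settings.

First, let the observed pairs carry polynomially bounded weights, given by a nonnegative factorization of rank $t$. If the $N$-vertex graphs of the class have mim-width $O(N^{1-c})$ for some $c>0$, we obtain a $(1-\delta)$-approximation in time $2^{\mathrm{poly}(t,\log n,1/\delta)}$. The algorithm needs no decomposition, and it extends to non-bipartite graphs and, with additive error, to every Max-2CSP.

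Second, let the instance be unweighted and bipartite, with the degrees on each side within a factor $\kappa$ of each other. We obtain a randomized Efficient PTAS, with time $2^{\mathrm{poly}(\kappa/\delta)}\mathrm{poly}(n)$, assuming only that the *subcubic* graphs of the class have treewidth $O(N^{1-c})$.

If 3SAT requires circuits of size $2^{\nu^{\Omega(1)}}$ at all large input sizes $\nu$, then each condition is also necessary for the corresponding running time.

## 1 Introduction

Correlation Clustering [5] partitions objects according to pairwise '+' and '−' labels. A '+' pair inside a cluster is an *agreement*, and so is a '−' pair that is split. The MaxAgree objective counts agreements. In the bipartite version, BCC, each pair consists of a user and an item, and $k$-BCC allows at most $k$ clusters.

Asteris, Kyrillidis, Papailiopoulos and Dimakis [4] gave an Efficient PTAS (EPTAS) for BCC/MaxAgree by treating it as a bilinear maximization. They note that their guarantee survives if a constant fraction of the pairs is observed. Rating data, including the data in their experiments, is much sparser. For an arbitrary graph of observed pairs, which we call the *pattern*, the problem is APX-hard ([11], after subdividing edges).

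Schemes are known for dense patterns, for sparse patterns with small separators, and for a few special classes in between. We look for the general principle behind these cases. We work with *hereditary* classes, that is, classes closed under deleting vertices.

**Our contributions.** The relevant quantity is the largest *induced matching* across a cut, which defines the mim-width of a graph (Sec. 2).

1. *Arbitrary degrees (Theorem 1).* On every hereditary class of mim-width $O(N^{1-c})$, MaxAgree has a deterministic quasi-polynomial approximation scheme (QPTAS), for any bound $k\ge2$ on the number of clusters. Polynomially bounded weights of nonnegative rank $t$ cost a factor $\mathrm{poly}(t)$ in the exponent. The pattern need not be bipartite, so Max-Cut is included.

2. *Nearly regular patterns (Theorem 2).* For unweighted bipartite patterns with bounded degree ratio on each side, there is a randomized EPTAS whenever the subcubic members of the class have treewidth $O(N^{1-c})$. Nothing is assumed about the denser members. This covers every bipartite class that excludes a fixed induced minor.

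3. *Both conditions are exact (Theorem 3).* Under a circuit lower bound for 3SAT, a hereditary class that fails either condition has no scheme with the corresponding running time. The first converse uses weights whose rank grows with the instance.

The solver of [4] accesses the two sides of a bilinear form only through linear maximization oracles. We let those oracles be *recursive calls*. For this we need a balanced cut whose crossing edges are, up to negligible weight, dense relative to their endpoints' degrees. Our main structural result is that such a cut always exists. Otherwise, a few random walks would expose a small induced subgraph of nearly linear mim-width.

### 1.1 Related work

Schemes for dense constraint satisfaction go back to [3], and [13] treats irregular instances that are dense relative to their degrees. Romero, Wrochna and Živný [20] ask which structure permits a PTAS for Max-CSP. When only the constraint graph is restricted, their condition is fractional treewidth-fragility, which forces sparsity. Dvořák [15] covers graphs with strongly sublinear separators by subgraphs of polylogarithmic treewidth, which yields a QPTAS on those sparse classes.

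Between the dense and sparse cases, DeHaan and Lee [14] give a PTAS for bounded-alphabet Max-2CSP on interval graphs and on graphs of bounded rank-width. Ahmadzadeh and Alimi [2] give an EPTAS for Max-Cut on interval graphs. These classes have *bounded* mim-width. The polynomial-time schemes in Table 1 are faster than Theorem 1 on their own classes.

| Ref. | Patterns | Scheme |
|---|---|---|
| [4] | complete or dense | EPTAS |
| [20] | fractionally treewidth-fragile | PTAS |
| [15] | strongly sublinear separators | QPTAS |
| [14] | interval; bounded rank-width | PTAS |
| Theorem 1 | strongly sublinear mim-width | QPTAS |
| Theorem 2 | nearly regular bipartite; subcubic members of strongly sublinear treewidth | EPTAS |

*Table 1: Schemes applicable to unweighted incomplete BCC/MaxAgree.*

We borrow several ideas.

- Lemma 1 combines the two-step maximization of [4] with exhaustive sampling [1, 3].
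- Sampling paths from a well-spread flow and trimming them to an induced structure is due to Korhonen and Lokshtanov [18]. Bonnet and Chang [9] use a related argument for independent sets. Lemmas 3 and 4 are a random-walk version.
- Lemma 7 adapts the entropy analysis of the cut-matching game [17].

## 2 Incomplete BCC as a Bilinear Maximization

**Maximizing agreements.** An instance consists of an $n$-vertex pattern $G$ with edge set $E$, a sign and a weight $w_{uv}\ge0$ on each edge, and a bound $k\ge2$. Unconstrained BCC is the case $k=n$. We write $\mathsf{OPT}$ for the largest weight of agreements achievable with at most $k$ clusters. The pattern is bipartite only where we say so.

The weights must be restricted, since arbitrary weights on a complete pattern encode every instance. We say that they have *rank $t$* if the input specifies functions $\alpha_i,\beta_i:V(G)\to\{0,\dots,M\}$ with

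$$w_{uv}=\sum_{i=1}^t\big(\alpha_i(u)\beta_i(v)+\alpha_i(v)\beta_i(u)\big)\qquad\text{for } uv\in E. \tag{1}$$

Up to scaling, unweighted instances have $t=M=1$. Unobserved pairs carry no weight, so the weighted adjacency matrix itself may have full rank.

**Fact 1.** *We have $\mathsf{OPT}\ge w(E)/2$. Restricting to $q\le k$ clusters lowers the optimum by at most $w(E)/q$.*

*Proof.* A random bipartition agrees with each edge with probability $1/2$. Merging the optimal clusters at random into $q$ groups keeps every '+' agreement and destroys each '−' agreement with probability $1/q$. ∎

MaxAgree is a special case of *Max-2CSP*: given payoffs $f_{uv}:[q]^2\to[0,w_{uv}]$, maximize $\sum_{uv\in E}f_{uv}(x_u,x_v)$ over labelings $x$. For any partition $(L,R)$ of the vertices, this objective has the form

$$\Phi(x,y)=F_L(x)+F_R(y)+\sum_{u\in L,\,v\in R}f_{uv}(x_u,y_v), \tag{2}$$

where $f_{uv}=0$ on non-edges. The last term is bilinear in the two assignment matrices. The setting of [4] is the case where $L$ and $R$ are the users and the items, so that $F_L=F_R=0$.

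**Mim-width.** An *induced matching across* $(A,B)$ is a matching $u_1v_1,\dots,u_mv_m$ with $u_j\in A$ and $v_j\in B$, such that $u_jv_{j'}\notin E$ for $j\ne j'$. Edges inside $A$ or inside $B$ are irrelevant.

A *branch decomposition* is a tree of maximum degree three whose leaves are the vertices of $G$. Each tree edge defines a cut. The *mim-width* of $G$ is the least $m$ such that, in some branch decomposition, no cut has an induced matching with more than $m$ edges [21].

A parameter is *strongly sublinear* on a class if there are $C\ge1$ and $c\in(0,1]$ such that it is at most $CN^{1-c}$ on all $N$-vertex members. Hidden constants may depend on the class.

Mim-width is at most treewidth plus one [21]. On subcubic graphs, meaning graphs of maximum degree at most three, the two agree up to constant factors [19]. Interval, permutation and convex bipartite graphs have bounded mim-width [6]. Duplicating vertices creates no larger induced matchings, so blow-ups of planar graphs have mim-width $O(\sqrt N)$. They have neither bounded mim-width nor small separators.

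## 3 Bilinear Maximization with Approximate Oracles

A *field* on $L$ is a family of functions $g_u:[q]\to\mathbb R$, and we write $g(x)=\sum_u g_u(x_u)$. An *oracle with error $e_L$* takes any field $g$ and maximizes $F_L+g$ up to an additive $e_L$. Oracles for $R$ are defined in the same way.

Let $d\ge0$ be a function on $L\cup R$ with total $D>0$. Suppose that each crossing weight splits into nonnegative parts, $w_{uv}=w'_{uv}+w''_{uv}$, with

$$w'_{uv}\le \rho\,\frac{d(u)d(v)}{D},\qquad \sum_{u\in L,\,v\in R}w''_{uv}\le\sigma. \tag{3}$$

Put $f'_{uv}=f_{uv}\,w'_{uv}/w_{uv}$, or $f'_{uv}=0$ if $w_{uv}=0$.

> **Algorithm 1 (two-step maximization).** Input: vertices $v_1,\dots,v_s$ with $d(v_j)>0$.
>
> For each $(b_1,\dots,b_s)\in[q]^s$:
> 1. Form the field $\hat g_u(a)=\frac1s\sum_{j:\,v_j\in R}\frac{D}{d(v_j)}f'_{uv_j}(a,b_j)$ on $L$.
> 2. Obtain $x$ from the oracle for $L$ with field $\hat g$.
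> 3. Obtain $y$ from the oracle for $R$ with field $g_v(b)=\sum_{u\in L}f_{uv}(x_u,b)$.
>
> Return the pair with the largest $\Phi(x,y)$.

**Lemma 1.** *Let $s\ge(\rho/\epsilon)^2\ln(2q)$, and draw $v_1,\dots,v_s$ independently from $d/D$. The expected value of the output of Algorithm 1 is at least*

$$\max\Phi-e_L-e_R-2\sigma-2\epsilon D.$$

*Proof.* Let $(x^\star,y^\star)$ be optimal, and let $g^\star_u(a)=\sum_{v\in R} f_{uv}(a,y^\star_v)$. Consider the iteration with $b_j=y^\star_{v_j}$ for all $v_j\in R$.

By (3), $\hat g_u(a)$ is an average of $s$ independent terms in $[0,\rho d(u)]$. Its mean is $\sum_v f'_{uv}(a,y^\star_v)$. Hoeffding's lemma bounds the expected maximum over $a$ of its absolute deviation by

$$\rho d(u)\sqrt{\ln(2q)/(2s)}\le\epsilon d(u).$$

Hence $\xi=\sum_u\max_a|\hat g_u(a)-g^\star_u(a)|$ satisfies $\mathbb E\,\xi\le\epsilon D+\sigma$. The two oracle guarantees give

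$$\begin{aligned}\Phi(x,y)&\ge F_R(y^\star)+F_L(x)+g^\star(x)-e_R\\&\ge F_R(y^\star)+F_L(x^\star)+\hat g(x^\star)-e_L-e_R-\xi\\&\ge\Phi(x^\star,y^\star)-e_L-e_R-2\xi.\qquad∎\end{aligned}$$

## 4 Sparse Cuts or Linkages

All three theorems rely on one alternative: a weighted graph has a sparse cut, or it contains many short, mutually non-adjacent walks. The proofs for this section are in Appendix A.

Let $\omega$ assign nonnegative weights to the unordered pairs of a set $W$. Let $d>0$ satisfy $d(u)\ge\sum_v\omega_{uv}$, and put $D=d(W)$. For $Z\subseteq W$ with $|Z|\ge2$, define a Markov chain on $Z$ by

$$P_Z(u,v)=\frac{\omega_{uv}}{2d(u)}\qquad(u\ne v),$$

with the remaining probability on the diagonal. The chain is lazy and reversible, with stationary distribution $\pi=d/d(Z)$. Its *gap* is one minus its second largest eigenvalue. Let $\Gamma_Z$ be the graph on $Z$ formed by the pairs with $\omega_{uv}>0$.

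**Lemma 2.**

*(a) If $P_Z$ has gap less than $\gamma$, one can find in polynomial time a nonempty $S\subset Z$ with $d(S)\le d(Z)/2$ and $\omega(S,Z\setminus S)\le3\sqrt\gamma\,d(S)$.*

*(b) Suppose that $d(u)\le D/2$ for all $u$, and that $P_Z$ has gap less than $\epsilon^2/9$ whenever $d(Z)>3D/4$. Then one can find in polynomial time a partition $(L,R)$ of $W$ with $d(L),d(R)\le3D/4$ and $\omega(L,R)\le\epsilon D$.*

Two vertex sets *touch* if they intersect or are joined by an edge. An *$(h,\ell)$-linkage* consists of $h$ distinct *terminals* and, for each pair of terminals, a walk between them with at most $\ell$ vertices. Walks that belong to disjoint pairs must not touch.

**Lemma 3.** *For $0<\gamma\le1$ and $K'\ge2$ there is an $\ell=O(\gamma^{-1}\log(K'/\gamma))$ with the following property. Suppose that $P_Z$ has gap at least $\gamma$, and that every edge $uv$ of $\Gamma_Z$ satisfies*

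$$2h^4\ell^2\le\frac{P_Z(u,v)}{\pi(v)}=\frac{\omega_{uv}\,d(Z)}{2d(u)d(v)}\le K'. \tag{4}$$

*Then $\Gamma_Z$ contains an $(h,\ell)$-linkage.*

The length $\ell$ does not depend on $|Z|$, which is what makes an EPTAS possible in Sec. 6.

**Lemma 4.** *Suppose we are given an $(h,\ell)$-linkage in a graph $\Gamma$. Let $Q$ be a loopless multigraph with degrees in $\{1,2,3\}$ and at most $h/5$ edges. In polynomial time one can find in $\Gamma$ a subdivision of $Q$ with at most $4\ell|E(Q)|$ vertices. If $\Gamma$ is triangle-free, the subdivision is an induced subgraph.*

We also use cubic expanders. For every large even $h$ there is a cubic graph on $h$ vertices in which each set $S$ with $|S|\le h/2$ has at least $|S|/10$ outgoing edges [8]. Such a graph has treewidth $\Omega(h)$.

## 5 Our Algorithm for Incomplete $k$-BCC

**Theorem 1.** *Let $\mathcal G$ be a hereditary class whose $N$-vertex members have mim-width at most $CN^{1-c}$. Given a signed $G\in\mathcal G$ with rank-$t$ weights as in (1), a bound $k\ge2$, and $\delta\in(0,1/2)$, a deterministic algorithm finds at most $k$ clusters with agreement at least $(1-\delta)\mathsf{OPT}$, in time*

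$$2^{(t\log(nM)/\delta)^{O(1/c)}}.$$

*More generally, it solves any Max-2CSP on $G$ with these weights and alphabet size $q$ up to an additive $\delta w(E)/2$. The time bound then has $\log(nMq)$ in place of $\log(nM)$, and a factor polynomial in the input length.*

For Max-2CSP with large alphabets, quasi-polynomial time is necessary under the Exponential Time Hypothesis, even on complete bipartite graphs [1].

We prove the general statement, from which the first follows by Fact 1. Let $\Lambda=\log_2(4nMqt)$ and $D_0=2w(E)$, so that $\log D_0=O(\Lambda)$. For $W\subseteq V(G)$, let $d$ be the weighted degree in $G[W]$, and let $D=D_W=d(W)$.

**Lemma 5.** *For every $\epsilon\in(0,1/2)$ there is a $\rho=(t\Lambda/\epsilon)^{O(1/c)}$ with the following property. For every $W$ with $D>0$, one can find in polynomial time a partition $(L,R)$ of $W$ with $d(L),d(R)\le3D/4$, and a splitting of the crossing weights that satisfies (3) with $\sigma=\epsilon D$.*

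The proof is in Sec. 5.1. The lemma lets us build an oracle for $G[W]$ from oracles for $G[L]$ and $G[R]$.

> **Algorithm 2: $\mathrm{Solve}(W,g)$.** Input: a vertex set $W$ and a field $g$ on $W$.
> 1. If $D_W=0$, maximize each $g_u$ separately and return.
> 2. Compute $(L,R)$ and the splitting of Lemma 5.
> 3. Write the objective on $G[W]$, plus $g$, in the form (2).
> 4. Run Algorithm 1 on every tuple of $s=\lceil(\rho/\epsilon)^2\ln(2q)\rceil$ vertices of positive degree. Answer an oracle query $g'$ by $\mathrm{Solve}(L,g|_L+g')$ or $\mathrm{Solve}(R,g|_R+g')$.
> 5. Return the best labeling found.

Let $e(W)$ be the worst additive error of $\mathrm{Solve}(W,g)$ over all fields $g$. The best tuple is at least as good as a random one, so Lemma 1 gives

$$e(W)\le e(L)+e(R)+4\epsilon D_W.$$

The volumes $D_W$ are integers, and $D_L,D_R\le3D_W/4$. Hence at most $J=\lceil\log_{4/3}D_0\rceil+1$ levels of the recursion have positive volume. The sets on one level are disjoint, so their volumes sum to at most $D_0$. With $\epsilon=\delta/(16J)$, the call $\mathrm{Solve}(V(G),0)$ therefore has error at most

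$$4\epsilon JD_0=\delta w(E)/2.$$

Each call makes at most $2(nq)^s$ further calls. The total number of calls is $2^{O(Js\Lambda)}=2^{(t\Lambda/\delta)^{O(1/c)}}$. This proves Theorem 1, given Lemma 5.

### 5.1 Proof of Lemma 5

*Parameters.* Let $\gamma=\epsilon^2/9$, and take $\ell$ from Lemma 3 with $K'=D_0$. Put $\lambda=\log_2(D_0M)+2$. Let $h$ be the least even integer for which the cubic expander exists and

$$h^c>600\,Ct\lambda\ell. \tag{5}$$

Set $\tau=6h^4\ell^2$ and $\rho=4t\tau$. Vertices with $d(u)=0$ can go on either side, so we ignore them.

*The splitting.* A *strand* is a triple $(i,u,v)$ such that $uv$ is an edge of $G[W]$ and $\alpha_i(u)\beta_i(v)>0$. This product is its weight. By (1), each $w_{uv}$ is the total weight of at most $2t$ strands.

For $\alpha_i(u)>0$, let $r_i(u)$ be $\alpha_i(u)/d(u)$ rounded down to a power of two. The ratio lies in $[1/D_0,M]$, so $r_i(u)$ takes at most $\lambda$ values. Call the strand $(i,u,v)$ *sparse* if

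$$r_i(u)\,\frac{\beta_i(v)}{d(v)}\ge\frac\tau D, \tag{6}$$

and *dense* otherwise. Let $w'_{uv}$ and $\omega_{uv}$ be the total weights of the dense and the sparse strands on $uv$. Then

$$w'_{uv}\le4t\tau\,\frac{d(u)d(v)}D,\qquad\text{and}\qquad \omega_{uv}\ge\tau\,\frac{d(u)d(v)}D\ \text{ whenever }\omega_{uv}>0. \tag{7}$$

We take $w''=\omega$. Weighted degrees satisfy $d(u)\le D/2$, so by Lemma 2(b) it suffices to show that $P_Z$ has gap less than $\gamma$ whenever $d(Z)>3D/4$.

*A small induced subgraph.* Suppose that some such $Z$ has gap at least $\gamma$. By (7), the ratio in (4) is at least $3\tau/8\ge2h^4\ell^2$. It is at most $1/\pi(v)\le D_0$. Lemma 3 therefore gives an $(h,\ell)$-linkage in $\Gamma_Z$.

Place a cubic expander $Q$ on the terminals. Let $Y$ be the union of the $3h/2$ walks that correspond to edges of $Q$. Then $|Y|\le2h\ell$ and $G[Y]\in\mathcal G$. So $G[Y]$ has a branch decomposition whose cuts have induced matchings of size at most

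$$C(2h\ell)^{1-c}\le2C\ell h^{1-c}. \tag{8}$$

Since the tree has maximum degree three, one of its cuts has at least $h/3$ terminals on each side.

*A large induced matching.* At least $h/30$ edges of $Q$ cross this cut. Each edge of $Q$ meets at most four others, so at least $h/150$ of the crossing edges are pairwise disjoint. Their walks do not touch in $\Gamma_Z$, and each walk has a step across the cut. Choose a sparse strand $(i,u,v)$ on one such step of each walk.

Classify these strands by $i$, by $r_i(u)$, and by the side that contains $u$. Some class $(i,u_1,v_1),\dots,(i,u_m,v_m)$ has $m\ge h/(300t\lambda)$.

We claim that the edges $u_jv_j$ form an induced matching across the cut *in $G$*. Suppose that $u_jv_{j'}\in E$ with $j\ne j'$. Then $(i,u_j,v_{j'})$ is a strand. Since $r_i(u_j)=r_i(u_{j'})$, it inherits (6) from $(i,u_{j'},v_{j'})$. So $u_jv_{j'}$ is an edge of $\Gamma_Z$ between two of the walks, which is impossible.

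By (8), we get $h/(300t\lambda)\le2C\ell h^{1-c}$, contradicting (5). ∎

## 6 An Efficient PTAS for Nearly Regular Patterns

Call a bipartite graph $G=(U,V,E)$ without isolated vertices *$\kappa$-even* if the degrees in $U$ lie in $[d_U,\kappa d_U]$ and those in $V$ lie in $[d_V,\kappa d_V]$. Here $d_U$ and $d_V$ are the two minimum degrees. They may be arbitrary and unrelated.

**Theorem 2.** *Let $\mathcal G$ be a hereditary class of bipartite graphs whose $N$-vertex subcubic members have treewidth at most $CN^{1-c}$. Given an unweighted, signed, $\kappa$-even $G\in\mathcal G$, a bound $k\ge2$, and $\delta\in(0,1/2)$, a randomized algorithm finds at most $k$ clusters with expected agreement at least $(1-\delta)\mathsf{OPT}$, in time*

$$2^{(\kappa/\delta)^{O(1/c)}}\,\mathrm{poly}(n).$$

Complete patterns are $1$-even, so this includes the existence of the EPTAS of [4]. Graphs that exclude a fixed induced minor have balanced separators of size $O(\sqrt{|E|})$ [18], so their subcubic members have treewidth $O(\sqrt N)$. Chordal bipartite graphs are one example. Their mim-width can be linear [10], so the condition of Theorem 2 is strictly weaker than that of Theorem 1.

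For the proof, let $\omega$ be the adjacency function of $G$, and let $d$ be the degree in the *whole* graph. Put $\rho(Z)=d(Z)/(d_Ud_V)$.

**Lemma 6.** *There is a constant $\rho_1$ such that, if $\rho=\rho(Z)>\max(\rho_1,\kappa^4)$, then $P_Z$ has gap less than $\rho^{-c/64}$.*

*Proof.* A single vertex has $\rho\le\kappa$, so $|Z|\ge2$. Suppose that the gap is at least $\gamma=\rho^{-c/64}$. The ratio in (4) lies between $\rho/(2\kappa^2)\ge\sqrt\rho/2$ and $K'=\rho$. For large $\rho$, the length in Lemma 3 satisfies $\ell\le\rho^{c/32}$.

Let $m=2\lfloor\rho^{1/16}\rfloor$ and $h=8m$. Then $2h^4\ell^2=O(\rho^{5/16})\le\sqrt\rho/2$, so $\Gamma_Z=G[Z]$ contains an $(h,\ell)$-linkage.

By Lemma 4, $G$ contains an induced subdivision of an $m$-vertex cubic expander, with at most $6m\ell$ vertices. This is a subcubic member of $\mathcal G$ with treewidth $\Omega(m)$. Hence $m=O((m\ell)^{1-c})$, which gives $m^c=O(\ell)$. That means $\rho^{c/16}=O(\rho^{c/32})$, which is false for large $\rho$. ∎

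*Decomposition.* Fix $\rho_0\ge\max(\rho_1,\kappa^4)$ and start with the single part $U\cup V$. While some part $Z$ has $\rho(Z)>\rho_0$, split it into $S$ and $Z\setminus S$ using Lemmas 6 and 2(a). Pay for the cut edges by charging $3\rho(Z)^{-c/128}d(u)$ to each $u\in S$.

Each time $u$ is charged, the value $\rho$ of its part at least halves. Its total charge is therefore at most

$$3d(u)\sum_{j\ge0}(2^j\rho_0)^{-c/128}=O\big(\rho_0^{-c/128}\big)\,d(u).$$

For a suitable $\rho_0=(\kappa/\delta)^{O(1/c)}$, at most $\delta|E|/8$ edges are cut.

*Solving the parts.* Every edge $uv$ inside a final part $Z$ satisfies

$$1\le\frac{d(u)d(v)}{d_Ud_V}\le\rho_0\,\frac{d(u)d(v)}{d(Z)}.$$

So (3) holds for $L=Z\cap U$ and $R=Z\cap V$, with $\rho=\rho_0$ and $\sigma=0$. Both sides are independent sets, so exact oracles just optimize each vertex separately.

Run Algorithm 1 on each part with one random tuple, $\epsilon=\delta/32$ and $q=\min(k,\lceil8/\delta\rceil)$. By Lemma 1, the expected loss over all parts is at most $4\epsilon|E|=\delta|E|/8$. By Fact 1, using $q$ labels loses at most $\delta|E|/8$ more.

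The total expected loss is at most $3\delta|E|/8\le\delta\,\mathsf{OPT}$. Each part takes time $q^s\,\mathrm{poly}(n)$, where $s=O((\rho_0/\delta)^2\log q)$. This proves Theorem 2.

## 7 Both Conditions Are Necessary

We use the following weak nonuniform form of the Exponential Time Hypothesis.

**Hypothesis H.** There is an $\eta_0>0$ such that, for all large $\nu$, no circuit of size $2^{\nu^{\eta_0}}$ decides 3SAT on all formulas with at most $\nu$ clauses.

Circuits are the appropriate model because an arbitrary class comes with no procedure for finding its members.

**Theorem 3.** *Assume Hypothesis H, and let $\mathcal G$ be hereditary. Consider MaxAgree with no bound on the number of clusters, or with any fixed bound $k\ge2$. The following hold even for randomized algorithms with guarantees in expectation.*

*(a) If $\mathcal G$ does not have strongly sublinear mim-width, then no $(1-\delta)$-approximation for rank-$t$ weights on $\mathcal G$ runs in time $2^{(t\log n/\delta)^{O(1)}}$, even for $M=1$.*

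*(b) If $\mathcal G$ consists of bipartite graphs and its subcubic members do not have strongly sublinear treewidth, then no $(1-\delta)$-approximation for unweighted $3$-even instances on $\mathcal G$ runs in time $2^{(\log n/\delta)^{O(1)}}$.*

Under Hypothesis H, the conditions of Theorems 1 and 2 are thus equivalent to the existence of schemes with the running times stated in the abstract.

The proof uses three lemmas. Call a partition of $N$ vertices *balanced* if each side has at least $N/4$ vertices. The first lemma shows that a few induced matchings can serve all balanced partitions at once.

**Lemma 7.** *Suppose that every balanced partition of an $N$-vertex graph has an induced matching of size $\mu\ge1$ across it. Then there are at most $8N\ln N/\mu$ matchings, each induced across some partition, whose multiset union has at least $\mu/4$ edges across every balanced partition.*

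*Proof.* Start with no edges. While some balanced partition $(S,\bar S)$ is crossed by fewer than $\mu/4$ edges, add an induced matching of size $\mu$ across it.

To count the rounds, let each vertex $u$ hold a distribution $p_u$ on the vertices, initially the point mass at $u$. When a matching is added, the two ends of each of its edges replace their distributions by the average.

Fix a round with partition $(S,\bar S)$, and consider

$$\sum_{u\in S}p_u(\bar S)+\sum_{v\in\bar S}p_v(S).$$

This sum was initially zero. Each earlier edge inside a side left it unchanged, and each earlier crossing edge raised it by at most one. So it is now below $\mu/4$.

It follows that at least $\mu/2$ of the new edges $uv$ have $p_u(\bar S)+p_v(S)\le1/2$. For these, $p_u$ and $p_v$ are at total variation distance at least $1/2$. By Pinsker's inequality, averaging them raises the sum of their entropies by at least $1/4$ nat. The other edges do not lower the entropy.

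The total entropy thus grows by at least $\mu/8$ per round, and it never exceeds $N\ln N$. ∎

The next two lemmas are proved in Appendix B.

**Lemma 8.** *Suppose that a hereditary class does not have strongly sublinear mim-width, and let $\eta\in(0,1)$. Then, for arbitrarily large $N$, it contains an $N$-vertex graph with an induced matching of size at least $N^{1-\eta}$ across every balanced partition.*

**Lemma 9.** *For each version of MaxAgree in Theorem 3, there are constants $\theta>0$ and $a\ge1$, and polynomial-size circuits, that do the following for all large $\nu$. They map a formula with at most $\nu$ clauses to a number $z$ and an unweighted signed loopless multigraph $Q$, with degrees in $\{1,2,3\}$ and at most $\nu^a$ edges. The minimum number of disagreements in $Q$ is at most $z$ if the formula is satisfiable, and exceeds $z+\theta|E(Q)|$ otherwise.*

### 7.1 Proof of Theorem 3

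Suppose that a scheme exists, with exponent $A\ge1$ in place of $O(1)$. Fix $0<\eta<\min(1,\eta_0)/(100aA)$.

*A linkage.* In case (a), apply Lemma 8 to $\mathcal G$. In case (b), apply it to the subcubic members of $\mathcal G$, on which mim-width and treewidth are comparable. We obtain a graph $G$ with an arbitrarily large number $N$ of vertices. Put $\mu=\lceil N^{1-\eta}\rceil$ and $\Delta=\lceil8N^\eta\ln N\rceil$.

In case (a), let $\omega$ give the edge multiplicities in the union of the at most $\Delta$ matchings of Lemma 7. In case (b), let $\omega$ be the adjacency function of $G$. In both cases we may take $d\equiv\Delta$ in Sec. 4, and every balanced partition has $\omega$-weight at least $\mu/4$.

Let $\epsilon=\mu/(5\Delta N)$, which is at least $N^{-3\eta}$ for large $N$. The conclusion of Lemma 2(b) fails for this $\epsilon$. So some $Z$ with $|Z|>3N/4$ has gap at least $\epsilon^2/9$.

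For large $N$, the ratio in (4) lies in $[N^{1-2\eta},N]$, and $\ell\le N^{7\eta}$. With $h=\lfloor N^{1/8}\rfloor$ we have $2h^4\ell^2\le N^{1-2\eta}$, so $\Gamma_Z$ contains an $(h,\ell)$-linkage. We hard-wire $G$, the matchings and the linkage into the circuit.

*The instance.* Let $\nu=\lfloor(h/5)^{1/a}\rfloor\ge N^{1/(9a)}$. Given a formula with at most $\nu$ clauses, compute $Q$ and $z$ by Lemma 9. Lemma 4 gives a subdivision $Q^\star$ of $Q$ in $\Gamma_Z$, with at most $6\ell|E(Q)|$ edges.

On the path that replaces an edge of $Q$, give one edge the original sign and label the others '+'. This preserves the minimum number of disagreements:

- A clustering of $Q$ extends to $Q^\star$ at equal cost, by copying each endpoint's label up to the distinguished edge.
- If a clustering of $Q^\star$ agrees with an entire path, then its restriction to the branch vertices agrees with the original edge.

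In case (b), $Q^\star$ is an induced subgraph of $G$. It is therefore a $3$-even member of $\mathcal G$.

In case (a), assign each edge of $Q^\star$ to one matching that contains it. Suppose that the $i$-th matching is induced across $(S_i,\bar S_i)$. Let $\alpha_i$ and $\beta_i$ be the indicator functions of the ends of its assigned edges in $S_i$ and $\bar S_i$, respectively. Because the matchings are induced, (1) gives weight one to the edges of $Q^\star$ and weight zero to all other edges of $G$. The rank is at most $\Delta\le N^{2\eta}$.

*The contradiction.* Run the scheme with $\delta=\theta/(18\ell)$. Its expected number of disagreements exceeds the minimum by at most $\theta|E(Q)|/3$. For a satisfiable formula, Markov's inequality shows that the output has at most $z+\theta|E(Q)|$ disagreements with probability at least $2/3$. For an unsatisfiable formula this never happens.

The running time is at most $2^{N^{10\eta A}}$. Repeating the test polynomially many times and fixing the random bits gives a deterministic circuit of size $2^{O(N^{10\eta A})}$. Since $10\eta A<\eta_0/(10a)$, this is less than $2^{\nu^{\eta_0}}$ for large $N$, contradicting Hypothesis H. ∎

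## 8 Conclusions

Applied recursively, the bilinear maximization of [4] gives a quasi-polynomial approximation scheme on every hereditary class of strongly sublinear mim-width. Under Hypothesis H, these are exactly the classes that admit time $2^{\mathrm{poly}(t,\log n,1/\delta)}$ for polynomially bounded rank-$t$ weights. For unweighted, nearly regular bipartite patterns, the existence of a scheme with time $2^{\mathrm{poly}(\kappa/\delta)}\mathrm{poly}(n)$ is decided, under the same hypothesis, by the subcubic members alone.

We do not determine the exact criterion for unweighted patterns with arbitrary degrees. There, Theorem 1 gives a sufficient condition and Theorem 3(b) a necessary one.

## A Cut and Linkage Guarantees

**Proof of Lemma 2.** The constructive Cheeger inequality [12] says that a sweep over the second eigenvector finds a set of stationary measure at most $1/2$ and conductance at most $\sqrt{2\cdot\text{gap}}$. Here the conductance of $S$ is $\omega(S,Z\setminus S)/(2d(S))$, which gives (a). The slack between $\sqrt8$ and $3$ absorbs the numerical error in the eigenvector.

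For (b), start with $Z=W$. While $d(Z)>3D/4$, we have $|Z|\ge2$, and we move the set $S$ from (a) out of $Z$ and into $L$. At the end, let $R=Z$. Then $3D/8<d(R)\le3D/4$ and $\omega(L,R)\le\epsilon d(L)$. ∎

**Proof of Lemma 3.** Write $P=P_Z$ and $K=2h^4\ell^2$, where

$$r_1=\lceil6/\gamma\rceil,\qquad r_2=\Big\lceil\gamma^{-1}\ln\big(12\sqrt{K'/\gamma}\big)\Big\rceil,\qquad r=r_1+r_2,\qquad\ell=2r+1.$$

*Random vertices rarely touch.* The gap is positive, so each $u$ has a neighbor $v$ in $\Gamma_Z$. By (4), $\pi(u)\le P(v,u)/K\le1/K$. Summing over ordered adjacent pairs, (4) also gives

$$\sum\pi(u)\pi(v)\le\frac1K\sum\pi(u)P(u,v)\le\frac1K.$$

Two independent samples from $\pi$ therefore touch with probability at most $2/K$.

*Mixing.* Testing the gap on the indicator of $u$ gives $1-P(u,u)\ge\gamma(1-\pi(u))\ge\gamma/2$. So a walk started at $u$ moves within $r_1$ steps, except with probability at most $e^{-3}<1/16$.

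Just after its first move, its position has density at most $2K'/\gamma$ with respect to $\pi$. The chain is lazy, so each step contracts the $L^2(\pi)$ distance to stationarity by a factor of at most $1-\gamma$. After at least $r_2$ more steps, the total variation distance is at most

$$\tfrac12e^{-\gamma r_2}\sqrt{2K'/\gamma}<1/16.$$

Hence every $P^r(u,\cdot)$ is within $1/8$ of $\pi$. Reversibility and the Cauchy–Schwarz inequality now give, for all $u,v$,

$$\frac{P^{2r}(u,v)}{\pi(v)}=\sum_z\frac{P^r(u,z)P^r(v,z)}{\pi(z)}\ge\Big(\sum_z\min\{P^r(u,z),P^r(v,z)\}\Big)^2\ge\frac9{16}>\frac12. \tag{9}$$

*Sampling.* Draw $h$ terminals independently from $\pi$. Given the terminals, independently for each pair, run a $2r$-step walk from one terminal, conditioned to end at the other.

By (9), each trajectory has at most twice the probability that it has under a stationary walk. So each position of each walk has law at most $2\pi$. Walks of disjoint pairs are independent, and hence touch with probability at most $\ell^2\cdot4\cdot2/K$.

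There are at most $h^4/8$ ways to choose two disjoint pairs. The probability that two such walks touch, or that two terminals coincide, is at most

$$\frac{h^4\ell^2}K+\frac{h^2}{2K}<1.$$

In a successful outcome, deleting the idle steps gives the linkage. ∎

**Proof of Lemma 4.** Replace every edge of $Q$ by a path with four edges. The resulting graph has at most $5|E(Q)|\le h$ vertices. Identify them with distinct terminals, so that each of its edges receives a walk.

For $p\in V(Q)$, let $B_p$ be the union of the walks of the edges at $p$. For $e\in E(Q)$, let $B_e$ be the union of the two middle walks of $e$. Each of these sets is connected. Two of them can touch only if they are $B_p$ and $B_e$ with $p$ an end of $e$.

For $e=pp'$, take a shortest path from $B_p$ to $B_{p'}$ in $\Gamma[B_p\cup B_e\cup B_{p'}]$. Its interior $I_e\subseteq B_e$ is an induced path. Only its first vertex has neighbors in $B_p$, and only its last has neighbors in $B_{p'}$. These two vertices are distinct, because one middle walk does not touch $B_{p'}$ and the other does not touch $B_p$.

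For each $p$, let $T_p$ be the set of the at most three ends of paths $I_e$ that are adjacent to $B_p$. Starting from $\Gamma[B_p\cup T_p]$, delete vertices of $B_p$ one at a time, as long as some deletion keeps the graph connected. Call the result $J_p$. Every vertex of $J_p$ outside $T_p$ is a cut vertex of $J_p$.

Consider a block of $J_p$. Each of its vertices either lies in $T_p$ or separates from the block a piece that contains a non-cut vertex, which must lie in $T_p$. Different vertices of the block yield different members of $T_p$, so the block has at most three vertices.

If $\Gamma$ is triangle-free, $J_p$ is therefore an induced tree whose leaves lie in $T_p$. Otherwise, replace $J_p$ by a minimal subtree containing $T_p$. The trees $J_p$ and the paths $I_e$ together form a subdivision of $Q$, which is induced in the triangle-free case. It lies within $4|E(Q)|$ walks, which gives the size bound. ∎

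## B Auxiliary Lemmas

**Proof of Lemma 8.** Suppose not. Then there is an $N_0$ such that each member with $N\ge N_0$ vertices has a balanced partition whose induced matchings have fewer than $N^{1-\eta}$ edges. Split any member recursively by such partitions, and split sets smaller than $N_0$ arbitrarily. This gives a branch decomposition.

Consider a set $X$ in this recursion. If $|X|<N_0$, its cut has no matching with $N_0$ edges. Otherwise, classify the edges of an induced matching across its cut by the split that separates their ends. Each class is an induced matching across one of the splits above $X$. The matching therefore has at most

$$\sum_{j\ge0}\big((3/4)^jN\big)^{1-\eta}=O(N^{1-\eta})$$

edges. So the class has strongly sublinear mim-width, a contradiction. ∎

**Proof of Lemma 9.** Without the degree bound, the statement is the gap hardness of unweighted MaxAgree on general graphs [11]. For fixed $k$, it is the gap hardness of Max $k$-Cut [16], with all edges labeled '−'.

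To reduce the degrees we use amplifiers [7]. For every $m$ there is a subcubic graph with $O(m)$ vertices and $m$ *contacts* of degree at most two, in which every vertex set containing $j$ contacts has at least $\min(j,m-j)$ outgoing edges. These graphs can be hard-wired into the circuit.

Delete isolated vertices. Replace each vertex of degree $m$ by a *cloud*, which consists of an amplifier with $2m$ contacts and of $m$ new *ports*. Join each port to two contacts of its own, and label all edges in the cloud '+'. Each original edge now joins two ports and keeps its sign. The new graph is subcubic, and its size is linear in the original number of edges.

A subset of a cloud with $j$ ports and $j'$ contacts is left by at least

$$|2j-j'|+\min(j',2m-j')\ge2\min(j,m-j)$$

cloud edges. So if a clustering divides the ports into groups of sizes $j_1\ge j_2\ge\cdots$, it cuts at least $\sum_i\min(j_i,m-j_i)\ge m-j_1$ cloud edges.

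Moving the whole cloud into the cluster of the largest group repairs all of these edges. It spoils at most $m-j_1$ original edges and creates no new cluster. Some optimal clustering therefore keeps every cloud together, and the minimum number of disagreements is unchanged. The relative gap shrinks by only a constant factor. ∎
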